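\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\RR}{\mathscr R}
\newcommand{\CC}{\mathscr C}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ot}{\widetilde O}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}
\DeclareMathOperator{\row}{Row}
\DeclareMathOperator{\col}{Col}

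\title{Deterministic U-match factorization: sparse rank, inversion, and persistent (co)homology in $O(n^{2.271})$ field operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A U-match decomposition of a boundary matrix determines the barcode of a filtered complex, together with cycle and cocycle representatives. Boundary matrices are sparse, yet the best deterministic worst-case bound for this computation has been the cost $O(n^\omega)$ of dense matrix multiplication. Over a finite field the same is true even for the rank, because the Krylov methods that exploit sparsity rely on random preconditioners and random projections.

We remove the randomness. Over any fixed field that is finite or has characteristic zero, we compute a U-match decomposition of an $n\times n$ matrix with $O(n)$ nonzero entries \emph{deterministically} in $\Ot(n^{3-1/(\omega-1)})$ field operations. This is $O(n^{2.271})$ with known matrix multiplication algorithms, and $\Ot(n^{5/2})$ with the schoolbook one. The same bound follows for the rank, determinant, kernel and inverse of such a matrix.

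As an application, we compute within this bound the full barcode, and mutually dual bases of cycle and cocycle representatives, of any filtered simplicial or cubical complex with $n$ cells and bounded dimension.

\medskip\noindent\textbf{Key words} persistent homology, matrix reduction, sparse linear algebra, derandomization
\end{abstract}

\section{Introduction}

A persistence computation takes a sparse matrix and reduces it to a matching between rows and columns. Elimination can destroy the sparsity of the input almost at once. Lazy methods, such as those of Hang, Giusti, Ziegelmeier and Henselman-Petrusek \cite{umatch}, therefore keep the original matrix and rebuild reduced rows and columns from it on demand. Their \emph{inner identities} show that the essential task is to solve linear systems in the \emph{pivot block}, the submatrix on the matched rows and columns. This block is as sparse as the input.

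Block Krylov methods solve many sparse systems at once, at a cost below that of dense elimination \cite{eggsv}. They have two requirements, however.
\begin{enumerate}
\item \underline{A preconditioner.} The operator must not have large eigenspaces.
\item \underline{A projection.} A small set of vectors must generate the whole space under repeated application of the operator.
\end{enumerate}
Random choices meet both requirements with high probability. We show how to meet them with certainty, at the same exponent as \cite{eggsv}. The idea comes from persistence itself. The pivot block grows along the filtration, and choices that work for one pivot block can be repaired so that they work for the next.

\subsection{Persistence reviewed}

A \emph{matching matrix} has at most one nonzero entry in each row and column. A \emph{U-match decomposition} \cite{umatch} of $D\in\K^{m\times n}$ is an equation
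\[
\RR M=D\CC
\]
in which $M$ is a matching matrix and $\RR,\CC$ are upper unitriangular. The matrix $M$ depends only on $D$. The positions of its nonzero entries are the \emph{pivots}, and we write $\rho$ and $\kappa$ for the sets of pivot rows and pivot columns. The decomposition is \emph{proper} if the columns of $\RR$ outside $\rho$ and the rows of $\CC$ outside $\kappa$ agree with those of the identity.

Now let $D$ be the total boundary matrix of a complex whose cells are listed in filtration order. A \emph{Jordan basis} is an invertible upper triangular matrix $E$, preserving the dimension of chains, such that $E^{-1}DE$ is a matching matrix. Global duality \cite{cem,dualities}, in the form given in \cite{umatch}, states the following. Each nonzero entry $(i,j)$ of $E^{-1}DE$ gives a bar $[i,j)$, and each index $i$ that is unmatched as both a row and a column gives a bar $[i,\infty)$. The columns of $E$ contain cycle representatives for persistent homology, and the rows of $E^{-1}$ contain cocycle representatives for persistent relative cohomology.

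\subsection{Presentations along a filtration}

We attach to the current pivot block a module over a polynomial ring, and maintain a presentation of this module with about $s$ generators. Here $s$ is a block size, eventually $n^{1/(\omega-1)}$. The presentation allows us to reduce the next $s$ columns of $D$ (\S\ref{sec:presentations}). The resulting pivots enlarge the block, and we restore the presentation in three steps (\S\ref{sec:update}).
\begin{enumerate}
\item \emph{Border.} The old generators and the new coordinate vectors generate the new module. This holds identically, so nothing has to be searched for or verified.
\item \emph{Scale.} The new coordinates receive one common scale factor. Only $O(n/s)$ eigenvalues are at risk of acquiring a large eigenspace. We find them, and choose the factor so that none of their eigenspaces grows.
\item \emph{Compress.} Because the eigenspaces are small, one of $O(\log n)$ explicit Vandermonde combinations of the generators yields at least half of the module. The presentation tells us which one. Repeating this brings the number of generators back down.
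\end{enumerate}

\section{Contributions}
\label{sec:contributions}

Throughout, $\K$ is a fixed field that is finite or has characteristic zero. We let $\omega\in(2,3]$ be any constant such that $a\times a$ matrices over $\K$ can be multiplied by a bilinear algorithm in $O(a^\omega)$ operations. The value $\omega=2.3714$ is admissible over every field \cite{advxxz}. The notation $\Ot$ hides powers of $\log n$.

\begin{theorem}[Deterministic factorization]
\label{thm:main}
Let $D\in\K^{m\times n}$ with $m\le n$. Suppose that a vector can be multiplied by any submatrix of $D$ with at most $m$ columns, or by its transpose, in $\nu\ge m$ operations. For every integer $1\le s\le m$, a deterministic algorithm computes a proper U-match decomposition $\RR M=D\CC$, together with $\RR^{-1}$, $\CC^{-1}$ and $D_{\rho\kappa}^{-1}$, in
\[
\Ot\bigl(mn\,(\nu/s+s^{\omega-2})\bigr)
\]
operations in $\K$.
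\end{theorem}

The algorithm accesses $D$ only through these products. If each column has $O(1)$ nonzero entries, as in a boundary matrix of fixed degree of a clique complex, then $\nu=O(m)$. The choice $s=\lfloor m^{1/(\omega-1)}\rfloor$ then gives $\Ot(nm^{2-1/(\omega-1)})$, compared with $O(nm^{\omega-1})$ for dense elimination.

\begin{corollary}[Sparse linear algebra]
\label{cor:algebra}
Let $D\in\K^{n\times n}$ have $\Ot(n)$ nonzero entries. More generally, suppose that products of $D$ and $D^\T$ with a vector cost $\Ot(n)$ operations. Then a U-match decomposition, the rank, the determinant, a kernel basis and (if it exists) the inverse of $D$ can be computed deterministically in $\Ot(n^{3-1/(\omega-1)})$ operations in $\K$.
\end{corollary}

\begin{corollary}[Persistence]
\label{cor:persistence}
Let a filtered simplicial or cubical complex with $n$ cells and bounded dimension be given by its boundary matrix. Its barcode over $\K$, a Jordan basis $E$, and $E^{-1}$ can be computed deterministically in $\Ot(n^{3-1/(\omega-1)})$ operations in $\K$.
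\end{corollary}

The exponent is smaller than $\omega$ for every admissible $\omega$, since
\[
\omega-\Bigl(3-\frac1{\omega-1}\Bigr)=\frac{(\omega-2)^2}{\omega-1}.
\]
It is below $2.271$ for $\omega=2.3714$, and equals $5/2$ for $\omega=3$. Over a finite field, the bounds also hold for running time on a random access machine. In characteristic zero they count field operations only.

\section{Organization}

In \S\ref{sec:literature} we review earlier work, and in \S\ref{sec:notation} we fix notation and state the subroutines that we use. In \S\ref{sec:presentations} we introduce presentations and use them to solve linear systems. In \S\ref{sec:update} we show how to maintain a small presentation deterministically. The factorization algorithm appears in \S\ref{sec:algorithm} and its application to persistence in \S\ref{sec:duality}. We conclude in \S\ref{sec:conclusion}. Appendices \ref{app:balance}--\ref{app:wronskian} prove three technical lemmas, each an instance of a known technique.

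\section{Related literature}
\label{sec:literature}

Milosavljevi\'c, Morozov and \v Skraba computed barcodes in $O(n^\omega)$ operations \cite{mms}, and Morozov and \v Skraba extended this to representatives \cite{ms}. Our output is what the latter call the exhaustive reduction. After reversing the rows, the support of $M$ is the rank profile matrix of computer algebra, which has the same dense cost \cite{dps}. Computing Betti numbers over $\F_2$ is as hard as computing the rank of a sparse matrix \cite{ep}; see also \cite{km}. A better deterministic bound for barcodes therefore requires a better deterministic bound for sparse rank.

Randomized algorithms have long exploited sparsity. Wiedemann's method computes rank and determinant in $\Ot(n^2)$ operations \cite{wiedemann}. It has a deterministic variant for solving one nonsingular system, but that variant does not determine the rank. Building on block methods \cite{coppersmith} and diagonal preconditioning \cite{precond}, Eberly, Giesbrecht, Giorgi, Storjohann and Villard obtained Las Vegas algorithms for inverse and kernel with exponent $3-1/(\omega-1)$ \cite{eggsv}. This is the closest predecessor of our work. Casacuberta and Kyng lowered the randomized exponent to $2.2131$, and point out that preconditioning is their only probabilistic step \cite{ck}. Giesbrecht applies related methods to Smith forms \cite{giesbrecht}. In persistence, Chen and Kerber use rank computations to obtain bounds that grow with the number of bars reported \cite{chenkerber}, and Kerber, Sheehy and \v Skraba exploit small separators \cite{kss}.

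We borrow several tools. Matrix fraction descriptions come from linear systems theory \cite{kailath} and underlie the analysis of block Krylov methods \cite{kv}. Normal forms have been maintained under low-rank updates, with randomization, in \cite{frandsen}. The Vandermonde matrices of \S\ref{sec:compress} are the rank condensers and subspace designs of \cite{fs,gk,fg}. We also use partial linearization \cite{gssv} and dynamic, or directed, evaluation \cite{d5,hl}.

Our approach differs from this work in two respects.
\begin{enumerate}
\item It is deterministic and makes no assumption on the sparsity pattern. We know of no earlier deterministic bound with exponent below $\omega$ for barcodes in this generality, or for the rank, determinant or inverse of a sparse matrix over a finite field. For the last three problems, the best randomized algorithms cited above remain faster than ours.
\item The preconditioner and the projection are constructed during the elimination, by the cycle of bordering, scaling and compression.
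\end{enumerate}

\section{Notation and conventions}
\label{sec:notation}

We write $A[i,j]$ for an entry of $A$ and $A_{IJ}$ for the submatrix on rows $I$ and columns $J$. A star stands for all rows or all columns, and a bar for the complement of an index set. The matrix $A\oplus B$ is block diagonal. The \emph{corank} of a square matrix is the dimension of its kernel. If a square polynomial matrix has corank $e$ at a point, then its determinant vanishes there to order at least $e$.

Fix $m,n,\nu,s$ as in Theorem \ref{thm:main}, and put
\[
\ell=\lfloor\log_2 (2m)\rfloor+1,\qquad \Phi=m\,(\nu+s^{\omega-1}).
\]
The algorithm will consist of $O(n/s)$ steps of cost $\Ot(\Phi)$. Note that $\Phi\ge m^2$.

We work in a perfect field $\F\supseteq\K$ with a nonzero element $\gamma$ of multiplicative order at least $80m\ell$. In characteristic zero, take $\F=\K$ and $\gamma=2$. If $\K$ is finite, take the smallest extension with more than $80m\ell$ elements, and let $\gamma$ be a primitive element. Exhaustive search finds a primitive polynomial in $\Ot(m^2)$ operations, and each operation in $\F$ costs $\Ot(1)$ operations in $\K$. We write $\Fb$ for the algebraic closure.

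A polynomial matrix is \emph{column reduced} if the leading coefficient vectors of its columns are linearly independent. For a nonsingular square matrix, this holds exactly when the column degrees sum to the degree of the determinant. \emph{Row reduced} is defined likewise. We use the following deterministic algorithms.
\begin{enumerate}[label=\textbf{(F\arabic*)}]
\item\label{f:poly} For polynomials of degree at most $d$ over $\F$, multiplication, division, extended gcd, evaluation at $d$ points and squarefree decomposition each cost $\Ot(d)$ \cite{mca}.
\item\label{f:dense} For an $a\times a$ matrix over any extension of $\K$, an invertible submatrix of maximal order, the inverse of that submatrix, and the characteristic polynomial can be computed in $\Ot(a^\omega)$ operations of the extension \cite{imh,kg}.
\item\label{f:kernel} A row reduced basis of the left kernel of an $a\times b$ polynomial matrix of degree at most $d\ge1$, with $b\le a$, costs $\Ot(a^\omega d)$ \cite{zls}.
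\item\label{f:det} The determinant of a nonsingular $a\times a$ polynomial matrix with average column degree at most $d\ge1$ costs $\Ot(a^\omega d)$ \cite{lnz}.
\end{enumerate}

A matrix over $\F$ is \emph{lazy} if it has $O(s\ell)$ columns and we can multiply a vector by it, or by its transpose, in $\Ot(\nu)$ operations. Its entries need not be stored.

\section{Presentations}
\label{sec:presentations}

In this section $S$ is a symmetric matrix over $\F$ of order $N\le2m$, and a product with $S$ costs $O(\nu)$. In the application,
\begin{equation}
\label{eq:dilation}
S=\begin{bmatrix}0&D_{\rho\kappa}\\D_{\rho\kappa}^\T&0\end{bmatrix},
\end{equation}
up to a simultaneous permutation of rows and columns, where $\rho,\kappa$ are the pivots found so far. Let $\Delta$ be an invertible diagonal matrix, and put
\[
L(z)=z\Delta-S,\qquad \coker L=\F[z]^N/L\,\F[z]^N.
\]
This $\F[z]$-module has dimension $N$ over $\F$. The characteristic polynomial of multiplication by $z$ on it is a nonzero scalar multiple of $\det L$.

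\subsection{Generators and relations}

For $V\in\F^{N\times\sigma}$, let $\langle V\rangle\subseteq\coker L$ be the submodule generated by the columns of $V$. We say that $V$ \emph{generates} if $\langle V\rangle=\coker L$. The module of \emph{relations} of $V$ is
\[
\Rel(V)=\{p\in\F[z]^\sigma: L^{-1}Vp\text{ is a polynomial vector}\}.
\]
It is the kernel of the surjection $\F[z]^\sigma\to\langle V\rangle$, so it is free of rank $\sigma$. A \emph{relation matrix} of $V$ is a column reduced $\sigma\times\sigma$ matrix whose columns form a basis of $\Rel(V)$.

\begin{example}
Let $D_{\rho\kappa}=I$ in \eqref{eq:dilation}, and take $\Delta=I$. Then $z^2=1$ on $\coker L$, so every generating matrix has at least $N/2$ columns. The choice of $\Delta$ thus matters even for the simplest input.
\end{example}

\begin{lemma}
\label{lem:basic}
Let $P$ be a relation matrix of $V$. The column degrees of $P$ sum to $\dim_\F\langle V\rangle$, and $\det P$ divides $\det L$. If $V$ generates, then $\det P$ is a scalar multiple of $\det L$, and $\corank P(\lambda)=\corank L(\lambda)$ for all $\lambda\in\Fb$.
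\end{lemma}
\begin{proof}
We have $\coker P\cong\langle V\rangle$. Up to a scalar, $\det P$ is therefore the characteristic polynomial of $z$ on the submodule $\langle V\rangle$. This gives the statements about degrees and determinants. If $V$ generates, both coranks equal the dimension of the quotient of $\Fb\otimes\coker L$ by the image of $z-\lambda$.
\end{proof}

\begin{lemma}[Lazy evaluation]
\label{lem:horner}
Let $V$ be lazy, let $P$ be a relation matrix of $V$ with column degrees $\delta_a$, and put $W=L^{-1}VP$. Column $a$ of $W$ has degree less than $\delta_a$, and is zero if $\delta_a=0$. Given $P$ and a lazy matrix $U$ with $N$ rows, we can compute $W(0)$ and $U^\T W$ in $\Ot(m\nu)$ operations.
\end{lemma}
\begin{proof}
Let $p=\sum_{i\le\delta}p_iz^i$ be a column of $P$, and let $w=\sum w_iz^i$ be the corresponding column of $W$. Since $(z\Delta-S)w=Vp$ and $\Delta$ is invertible, $w_i=0$ for $i\ge\delta$, and
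\[
w_{i-1}=\Delta^{-1}(Vp_i+Sw_i)\qquad(i=\delta,\dots,1).
\]
This column requires $\delta$ products with each of $V$, $S$ and $U^\T$. The degrees sum to at most $N\le2m$.
\end{proof}

\subsection{Change of generators}

One presentation determines the relations of every other matrix. This is the reason for making $S$ symmetric.

\begin{lemma}[Duality]
\label{lem:dual}
Suppose that $V$ generates. Let $P$ be a relation matrix of $V$, let $U\in\F^{N\times\tau}$, and put $G=U^\T L^{-1}VP$. Then
\[
\Rel(U)=\{q\in\F[z]^\tau: q^\T GP^{-1}\text{ is a polynomial vector}\}.
\]
\end{lemma}
\begin{proof}
Put $y=q^\T U^\T L^{-1}$. Since $L$ is symmetric, $q\in\Rel(U)$ exactly when $y$ is polynomial. Since $V$ generates, there are polynomial matrices $B_1,B_2$ with $VB_1+LB_2=I$. Hence $y=(yV)B_1+q^\T U^\T B_2$. It follows that $y$ is polynomial exactly when $yV=q^\T GP^{-1}$ is.
\end{proof}

The column degrees of $P$ may be very uneven, and we make no attempt to control them individually. The next lemma, proved in Appendix \ref{app:balance}, shows that only their sum matters.

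\begin{lemma}
\label{lem:balance}
Let $P$ be a column reduced $\sigma\times\sigma$ matrix whose column degrees $\delta_a$ sum to at most $2m$. Let $G$ be a $\tau\times\sigma$ polynomial matrix whose column $a$ has degree less than $\delta_a$. If $\sigma,\tau=O(s\ell)$, then a column reduced basis of $\{q\in\F[z]^\tau:q^\T GP^{-1}\text{ is polynomial}\}$ can be computed in $\Ot(ms^{\omega-1})$ operations.
\end{lemma}

\begin{proposition}[Change of generators]
\label{prop:change}
Given a lazy generating matrix $V$ and a relation matrix of $V$, we can compute a relation matrix of any lazy $U$ with $N$ rows, and hence $\dim_\F\langle U\rangle$, in $\Ot(\Phi)$ operations.
\end{proposition}
\begin{proof}
Compute $G$ by Lemma \ref{lem:horner}, and apply Lemmas \ref{lem:dual} and \ref{lem:balance}. The dimension is the sum of the column degrees, by Lemma \ref{lem:basic}.
\end{proof}

\subsection{Solving systems of linear equations}

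\begin{corollary}
\label{cor:solve}
In the setting of Proposition \ref{prop:change}, suppose that $S$ is invertible. Then all entries of $S^{-1}U$ can be computed in $\Ot(\Phi)$ operations.
\end{corollary}
\begin{proof}
Compute a relation matrix $Q$ of $U$. Put $W=L^{-1}UQ$, and compute $W(0)$ by Lemma \ref{lem:horner}. Since $\det Q$ divides $\det L$ and $\det L(0)\ne0$, the matrix $Q(0)$ is invertible. Evaluating $LW=UQ$ at zero gives $S^{-1}U=-W(0)Q(0)^{-1}$. The inversion and the product cost $\Ot(ms^{\omega-1})$.
\end{proof}

\section{Bordering and compression}
\label{sec:update}

The algorithm maintains the following data.

\begin{definition}
A \emph{compressed presentation} of an invertible symmetric matrix $S$ is a triple $(\Delta,V,P)$ such that:
\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item\label{p:corank} $\Delta$ is invertible and diagonal, and $L=z\Delta-S$ satisfies $\corank L(\lambda)\le8s$ for all $\lambda\in\Fb$;
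\item\label{p:gen} $V$ has $16s\ell$ columns and generates $\coker L$;
\item\label{p:rel} $P$ is a relation matrix of $V$.
\end{enumerate}
\end{definition}

Throughout this section we are given a compressed presentation of $S$ in which $V$ is lazy. We are also given an invertible symmetric matrix
\[
S'=\begin{bmatrix}S&X\\X^\T&Z\end{bmatrix}
\]
of order $N+b\le2m$, with $1\le b\le4s$, such that a product with $S'$ costs $O(\nu)$. Then $X$ is lazy, and $b$ products give the entries of $Z$. For a nonzero $\alpha\in\F$, to be chosen below, put
\[
\Delta'=\Delta\oplus\alpha I_b,\qquad
L'=z\Delta'-S'=\begin{bmatrix}L&-X\\-X^\T&\alpha zI_b-Z\end{bmatrix}.
\]

\subsection{The bordering identity}

The lazy matrix $\hat V=[\,V\ \ X\,]$ generates $\coker L$. Compute a relation matrix $\hat P$ of $\hat V$ by Proposition \ref{prop:change}. Put $\hat W=L^{-1}\hat V\hat P$, and compute $\hat G=X^\T\hat W$ by Lemma \ref{lem:horner}. Let $\Pi=\left[\begin{smallmatrix}0\\I_b\end{smallmatrix}\right]$, so that $\hat V\Pi=X$. These computations cost $\Ot(\Phi)$ and do not depend on $\alpha$.

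\begin{lemma}[Bordering identity]
\label{lem:border}
For every $\alpha\ne0$, both $V\oplus I_b$ and $\hat V\oplus I_b$ generate $\coker L'$, and
\[
P^+=\begin{bmatrix}\hat P&-\Pi\\-\hat G&\alpha zI_b-Z\end{bmatrix}
\]
is a relation matrix of $\hat V\oplus I_b$ with respect to $L'$.
\end{lemma}
\begin{proof}
The quotient of $\coker L'$ by the submodule generated by the last $b$ coordinate vectors is $(\coker L)/\langle X\rangle$. This quotient is generated by $V$, which proves the first claim.

Direct multiplication gives $(\hat V\oplus I_b)P^+=L'(\hat W\oplus I_b)$, so the columns of $P^+$ are relations. Each column of $\hat G$ has smaller degree than the corresponding column of $\hat P$. The matrix of leading column coefficients of $P^+$ is therefore the direct sum of that of $\hat P$ and $\alpha I_b$. Hence $P^+$ is column reduced and $\deg\det P^+=N+b$. Its columns thus span a submodule of codimension $N+b$ over $\F$. The full relation module contains this submodule and has the same codimension, so the two coincide.
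\end{proof}

\subsection{Choice of scale}

We need to compute with the roots of a polynomial without factoring it. The following lemma is proved in Appendix \ref{app:directed}.

\begin{lemma}[Directed evaluation]
\label{lem:directed}
Let $g\in\F[z]$ be squarefree of degree $d$. Consider a deterministic algorithm that performs at most $t$ field operations and zero tests. Suppose that its inputs are the values at $\lambda$ of given polynomials over $\F$, with $u$ coefficients in total. The outcomes of its zero tests can be determined for all roots $\lambda\in\Fb$ of $g$ in $\Ot(d(t+u))$ operations in $\F$. The result is a factorization of $g$, with one list of outcomes valid for all roots of each factor.
\end{lemma}

\begin{lemma}
\label{lem:scale}
In $\Ot(\Phi)$ operations we can find $\alpha\ne0$ such that $\corank L'(\lambda)\le8s$ for all $\lambda\in\Fb$.
\end{lemma}
\begin{proof}
Compute $\det\hat P$ by \ref{f:det}, at cost $\Ot(ms^{\omega-1})$. It is a scalar multiple of $\det L$. From its squarefree decomposition, obtain the squarefree polynomial $g$ whose roots are the roots of $\det L$ of multiplicity greater than $4s$. Then $\deg g\le N/(4s)$. Also $g(0)\neq0$, because $S$ is invertible.

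If $g(\lambda)\ne0$, then $\corank L(\lambda)\le4s$. Since $L$ is a submatrix of $L'$, we have $\corank L'(\lambda)\le4s+b\le8s$ for every $\alpha$.

Now let $g(\lambda)=0$. Choose an invertible submatrix $\hat P(\lambda)_{IJ}$ of maximal order, and put
\[
A_\lambda=Z+\hat G(\lambda)_{*J}\,\bigl(\hat P(\lambda)_{IJ}\bigr)^{-1}\,\Pi_{I*}.
\]
Take the submatrix of $P^+(\lambda)$ on the rows $I$ and columns $J$, together with the last $b$ rows and columns. The Schur complement of $\hat P(\lambda)_{IJ}$ in it is $\alpha\lambda I_b-A_\lambda$. If this complement is invertible, then $\rank P^+(\lambda)\ge\rank\hat P(\lambda)+b$. In that case Lemmas \ref{lem:basic} and \ref{lem:border} give
\[
\corank L'(\lambda)=\corank P^+(\lambda)\le\corank\hat P(\lambda)=\corank L(\lambda)\le8s.
\]
Since $\lambda\ne0$, the complement is singular for at most $b$ values of $\alpha$. Over all roots of $g$, at most $b\deg g\le2m$ values are excluded. One of the $2m+1$ distinct candidates $1,\gamma,\dots,\gamma^{2m}$ therefore works.

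For a single root $\lambda$, we compute $A_\lambda$ and its characteristic polynomial in $\Ot(s^\omega)$ operations over $\F(\lambda)$, by \ref{f:dense}. We then test that polynomial for vanishing at $\alpha\lambda$, for each candidate $\alpha$, in $O(ms)$ operations. The inputs are $\lambda$, the candidates, and the entries of $\hat P(\lambda)$, $\hat G(\lambda)$ and $Z$. They come from polynomials with $\Ot(ms)$ coefficients in total. Lemma \ref{lem:directed} handles all roots in
\[
\Ot\bigl((m/s)(s^\omega+ms)\bigr)=\Ot(ms^{\omega-1}+m^2)
\]
operations, and we select a candidate that passes every test.
\end{proof}

The bound $8s$ is preserved exactly, so there is no loss to accumulate from one step to the next.

\subsection{Compression of generators}
\label{sec:compress}

The matrix $V\oplus I_b$ has $\sigma=16s\ell+b$ columns, and we must return to $16s\ell$. For $0\le j\le4\ell$, define $\Gamma_j\in\F^{\sigma\times16s}$ by
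\[
\Gamma_j[a,u]=\gamma^{a(16sj+u)}\qquad(0\le a<\sigma,\quad 0\le u<16s).
\]
Up to a diagonal scaling, a product with $\Gamma_j$ or $\Gamma_j^\T$ is a multipoint evaluation, so it costs $\Ot(s)$. The following estimate is due to Guruswami and Kopparty \cite{gk}; see also \cite{fg}. Its short proof is recalled in Appendix \ref{app:wronskian}.

\begin{lemma}
\label{lem:design}
If $Q\in\Fb^{\,d\times\sigma}$ has rank $d\le8s$, then
\[
\sum_{j=0}^{4\ell}\bigl(d-\rank Q\Gamma_j\bigr)\le\frac{4\ell+1}{2}\,d.
\]
\end{lemma}

We transfer this estimate from vector spaces to modules. The dimension of the module may be far larger than $\sigma$, and $z$ may act with Jordan blocks of any size.

\begin{lemma}[Halving]
\label{lem:half}
Let $\HH$ be a finite-dimensional $\F[z]$-module generated by $v=(v_0,\dots,v_{\sigma-1})$. Suppose that $z-\lambda$ has corank at most $8s$ on $\Fb\otimes\HH$, for every $\lambda\in\Fb$. Then for some $0\le j\le4\ell$, the submodule $\HH^j$ generated by the entries of $v\Gamma_j$ has dimension at least $\frac12\dim\HH$.
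\end{lemma}
\begin{proof}
Extend scalars to $\Fb$, which changes no dimensions. Write $\HH=\bigoplus_\lambda\HH_\lambda$ as a sum of generalized eigenspaces. The projection onto $\HH_\lambda$ is a polynomial in $z$, so it preserves every submodule. For $i\ge0$, put
\[
\HH_{\lambda,i}=(z-\lambda)^i\HH_\lambda,\qquad d_{\lambda,i}=\dim\bigl(\HH_{\lambda,i}/\HH_{\lambda,i+1}\bigr).
\]
Then $\sum_{\lambda,i} d_{\lambda,i}=\dim\HH$, and $d_{\lambda,i}\le d_{\lambda,0}\le8s$.

Let $Q_{\lambda,i}:\Fb^{\,\sigma}\to\HH_{\lambda,i}/\HH_{\lambda,i+1}$ send $x$ to the class of $(z-\lambda)^i(vx)_\lambda$, where the subscript denotes projection onto $\HH_\lambda$. This linear map is surjective, because $v$ generates $\HH$ and $z$ acts on the target as a scalar.

The image of $Q_{\lambda,i}\Gamma_j$ lies in the subspace
\[
(\HH^j\cap\HH_{\lambda,i})/(\HH^j\cap\HH_{\lambda,i+1})
\]
of the target. The dimensions of these subspaces sum to $\dim\HH^j$. Hence $\dim\HH^j\ge\sum_{\lambda,i}\rank Q_{\lambda,i}\Gamma_j$. Applying Lemma \ref{lem:design} to each $Q_{\lambda,i}$ gives
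\[
\sum_{j=0}^{4\ell}\bigl(\dim\HH-\dim\HH^j\bigr)\le\frac{4\ell+1}{2}\dim\HH.
\]
Some term of this sum is at most $\frac12\dim\HH$.
\end{proof}

\begin{proposition}[Update]
\label{prop:update}
In $\Ot(\Phi)$ operations we can compute a compressed presentation $(\Delta',V',P')$ of $S'$ in which
\begin{equation}
\label{eq:newV}
V'=(V\oplus I_b)\,[\,\Gamma_{j_1}\ \cdots\ \Gamma_{j_\ell}\,]
\end{equation}
for some indices $j_1,\dots,j_\ell$. A product with $V'$ or its transpose costs one product with $V$ or its transpose, plus $\Ot(s)$ operations.
\end{proposition}
\begin{proof}
Choose $\alpha$ by Lemma \ref{lem:scale}, which gives \ref{p:corank}. Lemma \ref{lem:border} supplies a lazy generating matrix for $\coker L'$ together with a relation matrix. We may therefore apply Proposition \ref{prop:change} to $L'$.

We choose the indices greedily. Suppose that $j_1,\dots,j_t$ have been chosen, and put $U_t=(V\oplus I_b)[\Gamma_{j_1}\cdots\Gamma_{j_t}]$. For each $0\le j\le4\ell$, compute the dimension of the submodule generated by the lazy matrix $[\,U_t\ \ (V\oplus I_b)\Gamma_j\,]$. Let $j_{t+1}$ maximize it.

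The quotient $\HH=(\coker L')/\langle U_t\rangle$ is generated by $V\oplus I_b$. It satisfies the corank hypothesis of Lemma \ref{lem:half}, since passing to a quotient cannot enlarge the cokernel of $z-\lambda$. Each choice therefore at least halves the dimension of the quotient. After $\ell$ choices this dimension is at most $2m/2^\ell<1$, so $V'=U_\ell$ generates. This is \ref{p:gen}. One more application of Proposition \ref{prop:change} gives $P'$ and \ref{p:rel}.

We have used that proposition $O(\ell^2)$ times. The last assertion follows from \eqref{eq:newV}.
\end{proof}

\section{Factorization algorithm}
\label{sec:algorithm}

\subsection{The exhaustive decomposition}

We first specify the output. Process the columns of $D$ from left to right. Suppose that the pivots found before column $j$ have rows $\rho$ and columns $\kappa$, and that $D_{\rho\kappa}$ is invertible. Then there is a unique vector $c_j$ such that
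\begin{equation}
\label{eq:cj}
c_j[j]=1,\qquad c_j\text{ is supported on }\kappa\cup\{j\},\qquad Dc_j\text{ vanishes on }\rho.
\end{equation}
Put $\col_j(\CC)=c_j$ and $y_j=Dc_j$. If $y_j\ne0$, let $i$ be the largest index with $y_j[i]\ne0$. Declare $(i,j)$ a pivot, and set
\[
M[i,j]=y_j[i],\qquad \col_i(\RR)=y_j/y_j[i].
\]
The enlarged pivot block is invertible, because the Schur complement of $D_{\rho\kappa}$ in it is $y_j[i]$. At the end, fill the remaining columns of $\RR$ from the identity.

By construction, $\RR M=D\CC$ is a proper U-match decomposition. We call it \emph{exhaustive}. Its entries lie in $\K$, even when we compute them in $\F$.

\begin{lemma}[Windows]
\label{lem:window}
Let $\rho,\kappa$ be the rows and columns of the first $t$ pivots. Let $J$ be a set of columns to the right of $\kappa$ that contains every pivot column outside $\kappa$ preceding $\max J$. Put
\[
Y=D_{\rho\kappa}^{-1}D_{\rho J},\qquad\Sigma=D_{*J}-D_{*\kappa}Y,
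\]
and let $\CC_\Sigma$ be the column operation matrix of the exhaustive decomposition of $\Sigma$. Then the pivots of $\Sigma$ are the pivots of $D$ in the columns $J$. For $j\in J$, the vectors $c_j$ (restricted to $\kappa\cup J$) and $y_j$ are the columns of
\[
\begin{bmatrix}-Y\\I\end{bmatrix}\CC_\Sigma\qquad\text{and}\qquad\Sigma\,\CC_\Sigma.
\]
\end{lemma}
\begin{proof}
A vector supported on $\kappa\cup J$ has image vanishing on $\rho$ exactly when it has the form $\left[\begin{smallmatrix}-Y\\I\end{smallmatrix}\right]x$. Its image is then $\Sigma x$. By induction on $j\in J$, the conditions \eqref{eq:cj} for $D$ correspond under this parametrization to the same conditions for $\Sigma$.
\end{proof}

Applied recursively to the two halves of a dense $m\times w$ matrix, with $w\le2m$, the lemma computes its exhaustive decomposition in $\Ot(mw^{\omega-1})$ operations. Indeed, by \ref{f:dense} the cost satisfies $T(w)\le 2T(w/2)+\Ot(mw^{\omega-1})$. This is the usual block elimination; compare \cite{imh,ms}.

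\subsection{The algorithm}

Pivots enter the presentation in batches. A pivot is \emph{pending} from its discovery until its batch is added. Below, $\rho,\kappa$ refer to the pivots already added, and $S$ is the matrix \eqref{eq:dilation} with its indices listed batch by batch.

\begin{algo}[Deterministic U-match decomposition]
\label{alg:main}
Start with $\rho=\kappa=\emptyset$ and no pending pivots. The empty matrix $S$ has a compressed presentation in which $V$ has no rows and $P=I_{16s\ell}$. Repeat the following until all columns have been processed.
\begin{enumerate}
\item Let $J$ consist of the pending pivot columns and the next $s$ unprocessed columns, or all remaining columns if there are fewer.
\item Compute $Y=D_{\rho\kappa}^{-1}D_{\rho J}$ by Corollary \ref{cor:solve}. Then compute $\Sigma=D_{*J}-D_{*\kappa}Y$.
\item Compute the exhaustive decomposition of $\Sigma$. Output the corresponding columns of $M$, $\CC$ and $\RR$ by Lemma \ref{lem:window}. The pivots of $\Sigma$, with rows $\rho'$ and columns $\kappa'$, are now the pending pivots.
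\item If $|\kappa'|\ge s$, or if this is the last window and $\kappa'\neq\emptyset$, border $S$ with the indices $\rho'\sqcup\kappa'$ by Proposition \ref{prop:update}. Move the pending pivots into $\rho,\kappa$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Correctness.} Every window satisfies the hypothesis of Lemma \ref{lem:window}, so the algorithm outputs the exhaustive decomposition. Fewer than $s$ pivots are pending at the start of an iteration. Hence $|J|<2s$, and each border has width $b=2|\kappa'|\le4s$. Every matrix $S$ that occurs is invertible and has order at most $2m$. A product with it costs $O(\nu)$. Solving with $S$ is the same as solving with $D_{\rho\kappa}$ and with its transpose.

\emph{Cost.} Step 4 performs at most $m/s+1$ updates. We store $V$ in the product form \eqref{eq:newV}, and each update adds $\Ot(s)$ to the cost of a product with $V$ or $V^\T$. Such a product therefore costs $\Ot(m)$ throughout the algorithm. In particular, $V$ is lazy with a uniform bound, as \S\ref{sec:presentations} and \S\ref{sec:update} require.

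The matrix $D_{\rho J}$ is lazy, so the solve in Step 2 costs $\Ot(\Phi)$. Forming $\Sigma$ costs $O(s\nu)$. Step 3 costs $\Ot(ms^{\omega-1})$, and Step 4 costs $\Ot(\Phi)$. There are $\lceil n/s\rceil$ iterations, so the total is $\Ot(n\Phi/s)$, which is the stated bound.

\emph{Inverses.} Consider a batch $\rho',\kappa'$, with preceding pivots $\rho,\kappa$. We have $\RR_{*\rho}M_{\rho\kappa}=D_{*\kappa}\CC_{\kappa\kappa}$, and hence
\[
\RR_{\rho'\rho}(\RR_{\rho\rho})^{-1}=D_{\rho'\kappa}D_{\rho\kappa}^{-1}.
\]
Each $y_j$ vanishes on all previously found pivot rows. The final pivot block of $\RR$ is thus block lower triangular when ordered by batches. The rows $\rho'$ of its inverse are
\[
(\RR_{\rho'\rho'})^{-1}\bigl[\,-D_{\rho'\kappa}D_{\rho\kappa}^{-1}\quad I\quad0\,\bigr],
\]
where the three blocks correspond to $\rho$, $\rho'$ and the later pivot rows. We compute these rows just before the update in Step 4. This takes one application of Corollary \ref{cor:solve} and $\Ot(ms^{\omega-1})$ further operations.

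Now let $\rho,\kappa$ denote all the pivots. The last presentation gives $D_{\rho\kappa}^{-1}$, with at most $\lceil m/s\rceil$ applications of Corollary \ref{cor:solve} to blocks of unit vectors. The inner identities of \cite{umatch} state that, for a proper decomposition,
\begin{equation}
\label{eq:inner}
\begin{gathered}
(\RR^{-1})_{\rho\rho}=(\RR_{\rho\rho})^{-1},\qquad
(\RR^{-1})_{\bar\rho\rho}=-D_{\bar\rho\kappa}D_{\rho\kappa}^{-1},\\
(\CC^{-1})_{\kappa*}=M_{\rho\kappa}^{-1}(\RR_{\rho\rho})^{-1}D_{\rho*}.
\end{gathered}
\end{equation}
The other columns of $\RR^{-1}$ and the other rows of $\CC^{-1}$ agree with those of the identity. Evaluating \eqref{eq:inner} takes $O(m\lceil n/m\rceil)$ products of vectors with submatrices of $D$ or their transposes. These cost $O(n\nu)$, which is within the bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:algebra}]
A product with a submatrix is obtained from a product with $D$ by padding with zeros and discarding coordinates, so $\nu=\Ot(n)$. Take $m=n$ and $s=\lfloor n^{1/(\omega-1)}\rfloor$ in Theorem \ref{thm:main}. Then $\rank D=|\kappa|$ and $\det D=\det M$. The columns of $\CC$ outside $\kappa$ form a kernel basis. If $D$ is invertible, then $D^{-1}=D_{\rho\kappa}^{-1}$.
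\end{proof}

\begin{remark}
Like the compressed algorithm of \cite{umatch}, Algorithm \ref{alg:main} is left-looking, here one window at a time. It never rereads a column of $\RR$ or $\CC$ from an earlier window. Between windows it retains only the pivot indices and the presentation, which has $\Ot(ms)$ coefficients.
\end{remark}

\section{Global duality}
\label{sec:duality}

A Jordan basis can be assembled from the columns of a U-match decomposition \cite{dualities,umatch}. When the decomposition is proper, the inverse of this basis can also be assembled without arithmetic.

\begin{proposition}
\label{prop:jordan}
Let $D^2=0$, and let $\RR M=D\CC$ be the exhaustive decomposition. Define $E$ and $E'$ by
\[
\col_j(E)=\begin{cases}\col_j(\RR)&j\in\rho,\\\col_j(\CC)&j\notin\rho,\end{cases}
\qquad
\row_i(E')=\begin{cases}\row_i(\CC^{-1})&i\in\kappa,\\\row_i(\RR^{-1})&i\notin\kappa.\end{cases}
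\]
Then $E'=E^{-1}$ and $E^{-1}DE=M$.
\end{proposition}
\begin{proof}
For $j\in\rho$, the vector $\col_j(\RR)$ lies in the image of $D$, and hence in its kernel. Column $j$ of $D$ is then a combination of earlier columns, so $j\notin\kappa$. Thus $\rho\cap\kappa=\emptyset$. If $(i,j)$ is a pivot, then $D\col_j(E)=M[i,j]\col_i(E)$, and $D$ annihilates all other columns of $E$. Hence $DE=EM$.

It remains to check that $\row_i(E')\col_j(E)=\delta_{ij}$. This is immediate when both vectors come from $\RR^{\pm1}$, or both from $\CC^{\pm1}$. Two cases are left.

If $i\in\kappa$ and $j\in\rho$, then $i\ne j$. By \eqref{eq:inner}, $\row_i(\CC^{-1})$ is a combination of rows of $D$, so it annihilates $\col_j(\RR)$.

If $i\notin\kappa$ and $j\notin\rho$, then $\row_i(\RR^{-1})$ is supported on $\rho\cup\{i\}$ and $\col_j(\CC)$ on $\kappa\cup\{j\}$. These sets meet only if $i=j$. In that case they meet only in $i$, and the product is $1$.
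\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:persistence}]
The total boundary matrix $D$ has $O(n)$ nonzero entries. Apply Theorem \ref{thm:main} with $m=n$ and $s=\lfloor n^{1/(\omega-1)}\rfloor$. Each pivot block is a direct sum over the dimensions of the cells, so the vectors $c_j$ and $y_j$ of \eqref{eq:cj} are homogeneous chains. The upper unitriangular matrix $E$ of Proposition \ref{prop:jordan} is therefore a Jordan basis. Forming $E$ and $E^{-1}$ takes $O(n^2)$ steps, and the barcode is read from $M$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Sparsity alone suffices to compute persistent (co)homology, with representatives, at a deterministic cost below that of dense elimination. The nested pivot blocks supplied by the filtration allow the preconditioner and the generators to be chosen a little at a time. Each choice is made using a presentation that is already known to be correct.

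The bounds are asymptotic and include several logarithmic factors, and we make no claim about practical speed. Two questions remain open. The first is whether the deterministic exponent can reach the randomized ones, particularly the exponent $2$ for rank. The second is whether the characteristic polynomial of a sparse matrix over a finite field admits a similar deterministic bound. Our method changes the spectrum through $\Delta$, and so does not compute it.

\appendix

\section{Uneven degrees and proof of Lemma \ref{lem:balance}}
\label{app:balance}

We use partial linearization, as in \cite{gssv}. Put $d=\lceil m/s\rceil$ and $e_a=\max(1,\lceil\delta_a/d\rceil)$. Write each entry $f$ in column $a$ of $P$ or $G$ as
\[
f=\sum_{u=0}^{e_a-1}z^{ud}f_u,\qquad \deg f_u<d\ \text{ for }u<e_a-1.
\]
Replace column $a$ by the $e_a$ columns of pieces $f_u$, indexed by pairs $(a,u)$. This turns $G$ into a matrix $\tilde G$. To the expansion of $P$, append the rows $z^d\epsilon_{a,u}-\epsilon_{a,u+1}$ for $0\le u<e_a-1$, where $\epsilon$ denotes a unit row vector. The result is a square matrix $\tilde P$ of order at most $\sigma+2m/d=O(s\ell)$.

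The module map $\epsilon_{a,u}\mapsto z^{ud}\epsilon_a$ is surjective, and its kernel is spanned by the appended rows. It sends each expanded row to the original row. It therefore induces an isomorphism between the quotients by the row modules of $\tilde P$ and $P$, carrying the rows of $\tilde G$ to those of $G$. Consequently $\tilde P$ is nonsingular, $\deg\det\tilde P=\sum_a\delta_a$, and for polynomial $q$,
\[
q^\T GP^{-1}\text{ is polynomial}\iff q^\T\tilde G\tilde P^{-1}\text{ is polynomial}.
\]

Put $\delta_{a,u}=d$ for $u<e_a-1$, and $\delta_{a,e_a-1}=\delta_a-(e_a-1)d$. These numbers are at most $d$, bound the column degrees of $\tilde P$, and sum to $\deg\det\tilde P$. Thus $\tilde P$ is column reduced with exactly these column degrees. Column $(a,u)$ of $\tilde G$ has degree less than $\delta_{a,u}$. Dividing column $(a,u)$ of both matrices by $z^{\delta_{a,u}}$ shows that $\tilde G\tilde P^{-1}$ vanishes at infinity.

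By \ref{f:kernel}, we compute a row reduced basis $[\,Q^\T\ \ B\,]$ of the left kernel of $\left[\begin{smallmatrix}\tilde G\\\tilde P\end{smallmatrix}\right]$ in $\Ot(s^\omega d)=\Ot(ms^{\omega-1})$ operations. Projection onto the first $\tau$ coordinates identifies this kernel with the module we seek, so the columns of $Q$ form a basis of it. Moreover $B=-Q^\T\tilde G\tilde P^{-1}$, so each row of $B$ has smaller degree than the corresponding row of $Q^\T$. The leading coefficient vectors of the kernel basis are therefore supported in the first block. They are independent, so $Q$ is column reduced.\qed

\section{Directed evaluation and proof of Lemma \ref{lem:directed}}
\label{app:directed}

The method is that of \cite{d5,hl}. Run the algorithm on residues modulo $g$, and maintain an \emph{active} divisor $g'$ of $g$, initially $g$ itself. The invariant is that evaluation at any root of $g'$ gives the true execution at that root.

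Additions, subtractions and multiplications are performed modulo $g$. To test a residue $a$ for zero, compute $g_0=\gcd(a,g')$ and $g_1=g'/g_0$. Then $a$ vanishes at every root of $g_0$ and at no root of $g_1$. Make the factor of larger degree active, breaking ties arbitrarily, and follow its branch. Set the other factor aside if it is nonconstant. When the algorithm divides by $a$, the invariant shows that $a$ is coprime to $g'$, and we use its inverse modulo $g'$.

This run costs $\Ot(td)$ and settles all roots of the final active divisor. The factors set aside are pairwise coprime, and each has degree at most $d/2$. Start again on each of them. The recursion has depth $O(\log(2d))$, and the degrees at each depth sum to at most $d$. All runs together therefore cost $\Ot(td)$. Each run settles at least one root, so there are at most $d$ runs. Reducing the inputs costs $\Ot(u)$ per run.\qed

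\section{Folded Wronskians and proof of Lemma \ref{lem:design}}
\label{app:wronskian}

We follow \cite{gk}. Assume $d\ge1$, and regard the rows of $Q$ as coefficient vectors of polynomials $f_1,\dots,f_d$ of degree less than $\sigma$. Row operations do not change $\rank Q\Gamma_j$, so we may assume that the $f_i$ are monic with distinct degrees $e_i$. Put
\[
\Omega(x)=\det\bigl(f_i(\gamma^kx)\bigr)_{1\le i\le d,\ 0\le k<d}.
\]
The coefficient of $x^{e_1+\dots+e_d}$ is the Vandermonde determinant of $\gamma^{e_1},\dots,\gamma^{e_d}$. It is nonzero, since $\gamma$ has order at least $\sigma$. Thus $\Omega\ne0$, and $\deg\Omega\le d\sigma$.

We have $(Q\Gamma_j)[i,u]=f_i(\gamma^{16sj+u})$. For $0\le u<8s$, the matrix defining $\Omega(\gamma^{16sj+u})$ consists of $d$ consecutive columns of $Q\Gamma_j$, because $d\le8s$. Hence $\Omega$ vanishes at that point to order at least $d-\rank Q\Gamma_j$. These points are distinct, since their exponents are less than $16s(4\ell+1)\le80m\ell$. Counting roots with multiplicity gives
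\[
8s\sum_{j=0}^{4\ell}\bigl(d-\rank Q\Gamma_j\bigr)\le d\sigma\le4s(4\ell+1)\,d,
\]
as required.\qed

\end{document}
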